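# Regularity and sharp interface limit of local minimizers in the two-phase iterative convolution thresholding method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative convolution thresholding method (ICTM) replaces the perimeter in an interface optimization problem by a heat content with a small parameter $\tau$, and searches for local minimizers of the resulting energy. We determine how these are related to the original problem, for two phases on a flat torus of dimension two or three. For fidelity terms bounded in $C^2$ and small $\tau$, every local minimizer has an interface that is $C^1$ uniformly in $\tau$. No energy bound is needed. If the energies are bounded and the fidelity terms converge in $C^2$, a subsequence of the interfaces converges in $C^1$ to a stable solution of the sharp interface equation, whose sheets may touch. For a fixed smooth fidelity term and almost every constant shift of it, the local minimizers of the two problems below any noncritical energy level are in one-to-one correspondence for small $\tau$, with interfaces at distance $O(\tau)$. We also prove, with no growth assumption, that every nontrivial stable critical set of the heat content in $\mathbb R^3$ is a half-space.

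## 1. Introduction

Image segmentation [7, 17], topology optimization [8] and surface reconstruction [24] all ask for an interface that balances a data term against its area. Methods that represent the phases by characteristic functions are among the simplest for such problems. They go back to the MBO scheme [20], which Esedoğlu and Otto [12] identified as a descent method for a heat content energy. The ICTM [25] applies this observation to optimization.

We consider two phases $E$ and $\Omega\setminus E$ on $\Omega=\mathbb R^d/\mathbb Z^d$, $d\in\{2,3\}$. Their fidelity terms $F_1(\Theta),F_2(\Theta)$ may depend on state variables $\Theta$. When $\Theta$ is frozen, the objective becomes, after normalization,
$$\mathcal E(E)=\operatorname{Per}(E)+\int_E f\,dx, \tag{1.1}$$
where $f$ is a multiple of $F_1-F_2$. With $u=1_E$ and the heat kernel $G_\tau(x)=(4\pi\tau)^{-d/2}e^{-|x|^2/4\tau}$, periodized on $\Omega$, the ICTM works instead with
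$$\mathcal E^\tau(u)=\sqrt{\frac\pi\tau}\int_\Omega u\,G_\tau*(1-u)\,dx+\int_\Omega fu\,dx. \tag{1.2}$$
Local minimality for (1.1) and (1.2) always refers to the $L^1$ distance.

Wang, Zeng and Zhang [26] proved that, on a fixed grid and under assumptions excluding ties, several versions of the ICTM lead to local minimizers of the discretized energy. The method is run in order to solve (1.1), so one needs to know what its local minimizers look like on fine grids and for small $\tau$.

The $\Gamma$-convergence of (1.2) to (1.1) [12] does not answer this question. It covers global minimizers, and by [14] it produces a local minimizer of (1.2) near each strict local minimizer of (1.1). It leaves open whether (1.2) has further local minimizers, with corners, necks or layers at the scale $\sqrt\tau$. Convergence to mean curvature flow [2, 16] concerns bounded time intervals. The convergence theorems [4, 13] for thresholding in optimal control involve no sharp interface limit.

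We prove three results. They apply to local minimizers, to fixed points that are Lyapunov stable under thresholding, and to continuum limits of the outputs of [26, Algorithm 2] with a sufficiently large search radius.

1. If $f$ is bounded in $C^2$ and $\tau$ is small, the normal of the interface has a modulus of continuity independent of $\tau$ and of the energy (Theorem 4).
2. If the energies are bounded and the data converge in $C^2$, the interfaces subconverge in $C^1$ to a stable immersed solution of $H+f=0$ (Theorem 5).
3. For fixed smooth $f$ and almost every constant shift of $f$, the local minimizers of (1.1) and (1.2) below a noncritical energy level correspond bijectively for small $\tau$, with error $O(\tau)$ (Theorem 6).

The first two allow state variables. The same analysis classifies the entire stable solutions in $\mathbb R^3$ when $f=0$ (Theorem 3).

The closest earlier work is by Cinti, Serra and Valdinoci [10]. They prove $BV$ estimates for stable sets of nonlocal perimeters, including Gaussian ones. They also prove flatness results for stable sets in the plane and for minimizers of finite-range energies in $\mathbb R^3$. Uniform estimates from stability are known for the fractional perimeter [5] and for the Allen–Cahn equation [9, 23]. Bounded stable Allen–Cahn solutions were recently classified without an energy hypothesis in $\mathbb R^3$ [6, 18], and up to $\mathbb R^7$ in [21].

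As in [18], we replace an energy hypothesis by intrinsic area bounds and a logarithmic cutoff. The area argument goes back to Pogorelov [22]. Thresholding has no elliptic equation behind it, and all sheets of the interface interact through the kernel. Our main device is to apply the Gaussian isoperimetric inequality to one sheet at a time, which decouples the sheets with a constant good enough for Pogorelov's argument.

Section 2 connects the algorithms with a stability inequality. Section 3 contains the main proofs, Section 4 treats two segmentation models, and Section 5 lists what remains open.

## 2. Algorithmic framework

Let $f\in C^2(\Omega)$. For $u=1_E$ put
$$w=G_\tau*u-\tfrac12-\tfrac12\sqrt{\tau/\pi}\,f .$$
The thresholding step is the order-preserving map $\mathcal T(E)=\{w>0\}$, and
$$\sqrt{\tau/\pi}\,\big(\mathcal E^\tau(u+v)-\mathcal E^\tau(u)\big)=-2\int wv-\int v\,G_\tau*v. \tag{2.1}$$

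**Definition.** A set $E$ of finite perimeter, with perimeter measure $\sigma$, is a *stable fixed point* if $\{w>0\}\subset E\subset\{w\ge0\}$ up to null sets and
$$\iint G_\tau(x-y)\phi(x)\phi(y)\,d\sigma\,d\sigma\le\int|\nabla w|\,\phi^2\,d\sigma\qquad\text{for all }\phi\in L^2(\sigma). \tag{2.2}$$

Taking $\phi=1_{\{\nabla w=0\}}$ shows that $\sigma$ is the area measure of the $C^2$ hypersurface $\Sigma=\{w=0,\ \nabla w\ne0\}$. Its outer normal is $\nu=-\nabla w/|\nabla w|$. At this stage $\Sigma$ need not be closed.

**Proposition 1.** *Fix $\tau>0$. The following are stable fixed points.*

1. *Every local minimizer of $\mathcal E^\tau$ among characteristic functions.*
2. *Every fixed point of $\mathcal T$ that is Lyapunov stable in $L^1$.*
3. *Every weak limit of binary functions $u_j$ on grids with $n_j^d$ pixels, $n_j\to\infty$, such that changing at most $k_j$ pixels of $u_j$ cannot lower the discretized energy with datum $f_j$. Here we assume $f_j\to f$ in $C^2$ and $k_j/n_j^{d-1}\to\infty$. The convergence is then strong in $L^1$.*

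The discrete minimality in 3 is the stopping condition of [26, Algorithm 2], with search radius $\sqrt{2k_j}$.

*Proof.* We treat 1 and 3 together. In case 3 let $\mu_j$ be the normalized counting measure and $\delta_j=k_j/n_j^d$. In case 1 let $u_j=u$, let $\mu_j$ be Lebesgue measure, let $\delta_j$ be a small constant, and read $1/n_j$ as $0$. The functions
$$w_j=G_\tau*\big((u_j-\tfrac12)\mu_j\big)-\tfrac12\sqrt{\tau/\pi}\,f_j$$
converge to $w$ in $C^2$. Choose $t_j\to0$ with $1/n_j=o(t_j)$ and $t_j=o(\delta_j)$. By (2.1),
$$\iint G_\tau(x-y)v(x)v(y)\,d\mu_j\,d\mu_j\le-2\int w_jv\,d\mu_j \tag{2.3}$$
whenever $u_j+v$ is binary and $\int|v|\,d\mu_j\le\delta_j$. In particular, $w_j\neq0$ and $u_j=1_{\{w_j>0\}}$ hold $\mu_j$-almost everywhere.

If $u_j$ is constant on $S\subset\{|w_j|\le2t_j\}$ and $\mu_j(S)\le\delta_j$, then (2.3) gives $\mu_j(S)\le4t_j/\min G_\tau$. Since $t_j+n_j^{-d}=o(\delta_j)$, the size restriction on $S$ can be dropped. The $w_j$ are equi-Lipschitz, so $|\{|w_j|\le t_j\}|\le Ct_j$. Hence $U_j=\min\{1,(1+w_j/t_j)_+\}$ satisfies $U_j-u_j\to0$ in $L^1$ and
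$$\int_O|\nabla U_j|\le C\sup_O|\nabla w_j|\qquad\text{for every open }O. \tag{2.4}$$
Thus $u_j\to1_E$ in $L^1$, the set $E$ has finite perimeter, and $\sigma(\{\nabla w=0\})=0$.

Let $\psi\in C^1$ be supported in $\{\nabla w\ne0\}$, and put $v_j=1_{\{w_j+t_j\psi>0\}}-u_j$. By the coarea formula and $1/n_j=o(t_j)$,
$$\frac{v_j\mu_j}{t_j}\rightharpoonup\frac{\psi\,\sigma}{|\nabla w|},\qquad-\frac2{t_j^2}\int w_jv_j\,d\mu_j\to\int\frac{\psi^2}{|\nabla w|}\,d\sigma .$$
So (2.3) gives (2.2) for $\phi=\psi/|\nabla w|$, and by density for all $\phi$.

In case 2 the set $\{w=0\}$ is null. Otherwise, adding an arbitrarily small part of it to $E$ gives a set whose image contains $\{w\ge0\}$. For continuous $\psi>0$ let $E_t=\{w+t\psi>0\}$, so that $E_t\to E$ as $t\downarrow0$. There can be no $q>1$ and $t_0>0$ with
$$G_\tau*1_{E_t\setminus E}\ge qt\psi\qquad(0<t\le t_0), \tag{2.5}$$
since then $\mathcal T(E_t)\supset E_{qt}$, and some iterate of $E_t$ would contain $E_{t_0}$. For $\psi=1$ this yields $|\{-t_j<w\le0\}|\le Ct_j$ along a sequence $t_j\to0$. So (2.4) holds with $w_j=w$, with the same consequences.

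Suppose (2.2) fails for some $\phi\in C_c(\Sigma)$. Take $\chi\in C_c(\Sigma;[0,1])$ equal to $1$ on the support of $\phi$, and set $m=\chi\sigma/|\nabla w|$. The compact operator $\psi\mapsto G_\tau*(\psi m)$ on $L^2(m)$ has norm greater than $1$. Its top eigenfunction $\psi$ extends to a positive continuous function on $\Omega$. Since $t^{-1}G_\tau*1_{E_t\setminus E}\ge G_\tau*(\psi m)-o(1)$ uniformly, (2.5) holds, a contradiction. ∎

## 3. Convergence results

Suppose $|\nabla^kf|\le\Lambda^{1+k}$ for $k=0,1,2$, and put $\varepsilon=\Lambda\sqrt{2\tau}$. We extend a stable fixed point periodically, multiply it by $\mathbb R$ if $d=2$, and take $\sqrt{2\tau}$ as the unit of length. The kernel becomes the standard Gaussian $G$ on $\mathbb R^3$, and
$$w=v-\tfrac12-F,\qquad v=G*1_E,\qquad|\nabla^kF|\le\varepsilon^{1+k}\quad(k=0,1,2). \tag{3.1}$$
Here $F(y)=\frac{m_0}2\sqrt{2\tau}\,f(\sqrt{2\tau}\,y)$ and $m_0=(2\pi)^{-1/2}$.

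Inequality (2.2) remains true on $\mathbb R^3$. To see this, apply it on $\Omega$ to the $L^2$ norm of $\phi$ along the fibres of the projection onto $\Omega$, and use Cauchy–Schwarz.

We call a set $E\subset\mathbb R^3$ of locally finite perimeter an *$\varepsilon$-solution* if it satisfies the definition of Section 2 with the kernel $G$ and with $w$ as in (3.1). Periodicity is not required, and $\varepsilon>0$ is always small. We write $Z=\{w=0\}$. The intrinsic distance on $\Sigma$ is $d_\Sigma$, its balls are $\mathcal D_r(x)$, and $A$ is the second fundamental form. Until the end of Section 3.4, $c$ and $C$ are absolute constants.

### 3.1. Analysis at the scale of the kernel

Let $\gamma_x=G(x-y)\,dy$, and let $e_x$ be a unit vector with $\nabla v(x)=-|\nabla v(x)|e_x$. Use coordinates $y=x+z+te_x$ with $z\perp e_x$, and let $\Pi_x=\{t<0\}$. We write $g$ for the standard Gaussian on $\mathbb R^2$, and $\Psi(t)=m_0\int_0^te^{-s^2/2}ds$.

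Since $|\nabla v(x)|=-\int_Et\,d\gamma_x$ and $m_0=-\int_{\Pi_x}t\,d\gamma_x$, we have
$$b(x):=m_0-|\nabla v(x)|+\varepsilon^2=\int_{E\triangle\Pi_x}|t|\,d\gamma_x+\varepsilon^2 . \tag{3.2}$$
This barycentric measure of distance from a half-space is familiar from Gaussian stability estimates [11]. Stability implies
$$\iint G(x-y)\phi(x)\phi(y)\,d\sigma\,d\sigma\le\int(m_0-b+2\varepsilon^2)\phi^2\,d\sigma. \tag{3.3}$$
Testing with $1_{B_1(x)}$ gives $\sigma(B_1(x))\le C$ for all $x$. With $T(R)=e^{-0.49R^2}$, it follows that
$$\gamma_x(B_R(x)^c)+\int_{\partial B_R(x)}G(x-y)+\int_{B_R(x)^c}(1+|x-y|)^{12}G(x-y)\,d\sigma\le CT(R). \tag{3.4}$$

The Gaussian isoperimetric inequality [3] states that half-spaces minimize Gaussian perimeter among sets of given Gaussian measure. Hence every set $E'$ of locally finite perimeter satisfies
$$\int_{\partial^*E'}G(x-y)\,d\mathcal H^2(y)\ge m_0-C\big(\gamma_x(E')-\tfrac12\big)^2. \tag{3.5}$$

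In Lemmas 1–4, $\delta$ is a small number, and $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in everything else.

**Lemma 1.** *Let $x\in Z$, $b(x)\le\delta$, and $L=L(x)=\big(1.4\log(1/b(x))\big)^{1/2}$. In $B_L(x)$, the set $Z$ is a $C^2$ graph over $\partial\Pi_x$ with slope $o(1)$, and $E$ is the region below it. On this graph $\nabla w\ne0$ and $b=o(1)$. Moreover,*
$$|A(x)|^2\le\big(4/m_0+o(1)\big)\,b(x). \tag{3.6}$$

*Proof.* Write $b=b(x)$. The density $d\gamma_y/d\gamma_x$ has norm $e^{|x-y|^2/6}$ in $L^{4/3}(\gamma_x)$. For $|y-x|\le L+2$, Hölder's inequality and (3.2) give
$$\int_{E\triangle\Pi_x}\min(|t|,1)\,d\gamma_y\le b^{1/4}e^{(L+2)^2/6}\le Cb^{1/60}e^L=o(1).$$
As $\gamma_y(\{|t|<s\})\le s$, we get $\gamma_y(E\triangle\Pi_x)=o(1)$. By Cauchy–Schwarz and $\varepsilon^2\le b$, the function $w$ is $o(1)$-close to $-\Psi(t)$ in $C^1(B_{L+2}(x))$. This proves everything except (3.6).

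Put $q(z)=\int(1_E-1_{\Pi_x})(z,t)\,\Psi'(t)\,dt$. Since $\Psi'\le m_0$,
$$\int|t|\,1_{E\triangle\Pi_x}(z,t)\,\Psi'(t)\,dt\ge\frac{q(z)^2}{2m_0},$$
so $\int gq^2\le2m_0b$. Also
$$\nabla_z^2v(x)=\int g(z)(z\otimes z-I)q(z)\,dz,$$
and $\int g\,(S:(z\otimes z-I))^2=2|S|^2$ for symmetric matrices $S$. Thus $|\nabla^2_zv(x)|^2\le4m_0b$. Now (3.6) follows from $|\nabla w(x)|\ge m_0-b$, $|\nu(x)-e_x|\le C\varepsilon^2$ and $|\nabla^2F|\le\varepsilon^3$. ∎

For $R\le L$, the set $Z\cap B_R(x)$ is a graph over a star-shaped domain. It is therefore connected, and $d_\Sigma(x,y)\le(1+o(1))|x-y|$ on it.

### 3.2. Analysis of stability on a single sheet

Define the bad set $\mathcal B=\{x\in Z:b(x)\ge\delta\}$, and let $D=\operatorname{dist}(\cdot,\mathcal B)\in[0,\infty]$.

**Lemma 2.** *If $x\in Z$ and $D(x)\ge5$, there is a connected set $M_x\subset\Sigma$ containing $x$ such that*
$$\int_{M_x}G(x-y)\,d\sigma\ge m_0-o(1)b(x)-C\varepsilon^2-Ce^{-D(x)^2/4},$$
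$$\int_{M_x}G(x-y)\,d_\Sigma(x,y)^2\,d\sigma\le2m_0+o(1),\qquad\int_{M_x}G(x-y)\,d_\Sigma(x,y)^4\,d\sigma\le C .$$

*Proof.* Let $R=\min(2L,D(x)-1)$, and let $M_x$ be the component of $Z\cap B_R(x)$ through $x$. By Lemma 1 it is an embedded surface that is closed in the ball. It therefore divides the ball into two components. One of them, $E'$, agrees with $E$ in $B_{\min(L,R)}(x)$. Since $\gamma_x(E)=\frac12+F(x)$, inequalities (3.4) and (3.5) give
$$\int_{M_x}G(x-y)\,d\sigma\ge m_0-C\varepsilon^2-CT(L)^2-CT(R).$$
The first claim follows because $T(2L)\le T(L)^2=b(x)^{1.372}$.

Cover $M_x$ by at most $CR^3$ unit balls centred on it. Connectedness and Lemma 1 bound its $d_\Sigma$-diameter by $CR^3$. Hence $d_\Sigma(x,y)\le C|x-y|^3$ on $M_x\setminus B_L(x)$, and by (3.4) this part contributes $o(1)$ to the last two integrals. Inside $B_L(x)$ we use the graph and $\int g|z|^2=2$. ∎

Put $\omega(x)=e^{-\varepsilon|x|}$. We use two configurations.

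- **Case I: $\mathcal B\neq\emptyset$.** Let $\{x_i\}$ be a maximal $1$-separated subset of $\mathcal B$, and let $N=\sum_i\omega(x_i)^2\in(0,\infty)$. For $\ell\ge10$, let $U=\Sigma\cap\{D<\ell\}$, let $Y$ be a maximal $1$-separated subset of $\Sigma\cap\{D=\ell\}$, and let $\beta=e^{-\ell^2/32}$.
- **Case II: $\mathcal B=\emptyset$ and $0\in\Sigma$.** Let $N=1$, $U=\emptyset$, $Y=\{0\}$, $\ell=10$ and $\beta=0$.

Set $\rho=0$ on $U$ and $\rho=(d_\Sigma(\cdot,Y)-2)_+$ on $\Sigma\setminus U$. By Lemma 1, $\rho$ vanishes on $\Sigma\cap\{D=\ell\}$. So on each component of $\Sigma$ it is either $1$-Lipschitz for $d_\Sigma$ or identically infinite. The local area bound gives
$$\int_U\omega^2d\sigma+\sum_{y\in Y}\omega(y)^2\le C_\ell N,\qquad\int\omega^2e^{-D^2/8}d\sigma\le CN. \tag{3.7}$$

**Lemma 3.** *Let $\phi=\omega\,(1+\rho/r)^{-\alpha}e^{-\lambda\rho}$, where $r\ge1$, $0\le\alpha\le\frac12$ and $\varepsilon\le\lambda\le1$. Then*
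$$\int b\phi^2d\sigma\le C\int\Big(\frac{\alpha^2}{(r+\rho)^2}+\lambda^2\Big)\phi^2d\sigma+C\beta N. \tag{3.8}$$
*For $\alpha=0$,*
$$\int b\phi^2d\sigma\le\big((m_0+o(1))\lambda^2+C\varepsilon\lambda\big)\int\phi^2d\sigma+CN. \tag{3.9}$$

*Proof.* All integrals are finite because $\phi\le\omega$. By symmetry, the left side of (3.3) equals $\int_{\{\phi>0\}}\phi^2I\,d\sigma$, where
$$I(x)=\int G(x-y)\frac{2\phi(x)\phi(y)}{\phi(x)^2+\phi(y)^2}\,d\sigma(y).$$
The fraction is nonnegative. It is also at least $1-s^2/2$, where $s=|\log\phi(x)-\log\phi(y)|$.

If $D(x)<\ell/2$, restrict the integral to $B_{\ell/2}(x)$, where $s\le\varepsilon|x-y|$. Applying (3.5) to $E$ gives
$$I(x)\ge m_0-C\varepsilon^2-CT(\ell/2).$$
If $D(x)\ge\ell/2$, restrict it to $M_x$ and use Lemma 2 together with
$$s\le(\lambda+\varepsilon)d_\Sigma(x,y)+\frac{\alpha\,d_\Sigma(x,y)(1+d_\Sigma(x,y))}{r+\rho(x)} .$$
In their respective regions, $T(\ell/2)$ and $e^{-D^2/4}$ are at most $\beta e^{-D^2/8}$. Insert these bounds in (3.3). The terms $m_0\int\phi^2$ cancel, the term $o(1)\int b\phi^2$ is absorbed, and (3.7) finishes the proof. ∎

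### 3.3. Exclusion of necks and corners

We now run Pogorelov's area argument from the whole bad set at once.

**Lemma 4.** *There are absolute constants $\delta_0,\lambda_0,C_1$ such that, for $\delta\le\delta_0$ and $C_1\varepsilon\le\lambda\le\lambda_0$,*
$$\int\omega^2e^{-2\lambda\rho}\,d\sigma\le C_\ell N\lambda^{-2}.$$

*Proof.* Let $\phi=\omega e^{-\lambda\rho}$. In Case I, a path from $x\in\Sigma\setminus U$ to $Y$ can be shortened so that at most length $2$ remains after its first visit to $\{D=\ell\}$. So in both cases, if $\rho(x)<\infty$, shortest paths from $x$ to $Y$ exist. They lie in the closed set $Z\cap\{D\ge\ell-2\}\subset\Sigma$.

For a unit speed geodesic $c$ starting at $y\in Y$, let $t_*$ be the supremum of the times $t$ with $c(t)\notin U$ and $d_\Sigma(c(t),Y)=t$. Shortest geodesics from $Y$ neither meet nor have conjugate points at interior times. Hence polar coordinates with $0<t<t_*$ parametrize injectively a subset of $\Sigma\cap\{D\ge\ell-2\}$. This subset contains almost all of $\{\rho<\infty\}\setminus U$.

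The Jacobian $J>0$ satisfies $J''=-KJ$, where $K$ is the Gauss curvature. Thus
$$J(t)\le t+\int_0^t(t-s)K_-(s)J(s)\,ds .$$
Along $c$ we have $\rho=(t-2)_+$, so for $s\le t$,
$$\phi(c(t))^2\le e^{4\lambda}e^{-2(\lambda-\varepsilon)(t-s)}\phi(c(s))^2 .$$
Multiplying and integrating gives
$$4e^{-4\lambda}(\lambda-\varepsilon)^2\int_0^{t_*}\phi^2J\,dt\le\omega(y)^2+\int_0^{t_*}K_-\phi^2J\,dt .$$
By (3.6), $K_-\le\frac12|A|^2\le(2/m_0+o(1))b$. Integrate over directions, sum over $Y$, and use (3.7) and (3.9):
$$4e^{-4\lambda}(\lambda-\varepsilon)^2\int\phi^2d\sigma\le C_\ell N+\big((2+o(1))\lambda^2+C\varepsilon\lambda\big)\int\phi^2d\sigma .$$
Since $4>2$, the last term is absorbed for suitable $\delta_0,\lambda_0,C_1$. ∎

**Proposition 2.** *There is a function $\eta$, with $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, such that $b\le\eta(\varepsilon)$ on $Z$ for every $\varepsilon$-solution. In particular, for small $\varepsilon$, $Z=\Sigma$ is a complete embedded surface. Moreover,*
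$$\int_{\mathcal D_r(x)}b\,d\sigma\le C|\log(\varepsilon r)|^{-1/2}\qquad(x\in\Sigma,\ 1\le r\le c/\varepsilon). \tag{3.10}$$

*Proof.* Fix $\delta\le\delta_0$ and take $\lambda=C_1\varepsilon$. Lemma 4, used with exponents between $\lambda$ and $\lambda_0$, gives
$$\int_{\{\rho\le s\}}\omega^2e^{-2\lambda\rho}d\sigma\le C_\ell N\min(s,1/\lambda)^2\qquad(s\ge1).$$
Splitting at the levels $\rho=2^kr$ shows that the integral on the right of (3.8) is at most $C_\ell N\big(\alpha+(\lambda r)^{2\alpha}\big)$. With $\alpha=|\log(\varepsilon r)|^{-1/2}$ we obtain
$$\int_{\{\rho\le r\}}b\,\omega^2d\sigma\le C_\ell N|\log(\varepsilon r)|^{-1/2}+C\beta N\qquad(1\le r\le c/\varepsilon). \tag{3.11}$$

Suppose we are in Case I. By (3.4) and (3.5), there is an absolute $R_0$ with $\sigma(B_{R_0}(x_i))\ge c$. On $Z\cap B_{R_0}(x_i)$ we have $b\ge\delta'$ for some $\delta'=\delta'(\delta)>0$. Otherwise Lemma 1, applied at a point where $b<\delta'$, would give $b(x_i)<\delta$. So for $\ell>R_0$, inequality (3.11) with $r=1$ yields
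$$c\delta'N\le C_\ell N|\log\varepsilon|^{-1/2}+Ce^{-\ell^2/32}N .$$
This is false if we first choose $\ell$ large and then $\varepsilon$ small, both depending only on $\delta$. Hence $\mathcal B=\emptyset$ for small $\varepsilon$, which is the first claim. After a translation, (3.11) in Case II gives (3.10). ∎

**Theorem 3.** *Let $E\subset\mathbb R^3$ have locally finite perimeter and be a stable fixed point of thresholding with $f=0$. Then, up to a null set, $E$ is $\emptyset$, $\mathbb R^3$ or a half-space.*

*Proof.* After rescaling, $E$ is an $\varepsilon$-solution for every $\varepsilon>0$. If $Z=\emptyset$, then $E$ is trivial. If $x\in Z$, Proposition 2 and (3.2) give $E=\Pi_x$. ∎

### 3.4. Uniform regularity of the interface

**Lemma 5.** *There is an absolute $\theta>0$ with the following property. Let $1\le r\le c/\varepsilon$, and suppose that $|\nu(x)-\nu(y)|\le\theta$ whenever $d_\Sigma(x,y)\le r$. Then, whenever $d_\Sigma(x,y)\le2r$,*
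$$|\nu(x)-\nu(y)|\le C\kappa,\qquad\kappa=|\log(\varepsilon r)|^{-1/4}+r^2T(r)+\eta(\varepsilon)^{1/2}.$$

*Proof.* The ball $\mathcal D_{20r}(x)$ contains the graph of a function $h$ over the disc $Q_{10r}$ of the tangent plane at $x$, with $|\nabla h|\le C\theta$. By (3.6) and (3.10),
$$\|\nabla^2h\|_{L^2}+\|\nabla^2h\|_{L^\infty}\le C\kappa .$$

Let $z\in Q_{5r}$ and $y=(z,h(z))$. By Lemma 1, $E$ is the subgraph of $h$ in the ball of radius $\min(L(y),r)$ about $y$. Since $T(L(y))\le b(y)^{2/3}$, the equation $w(y)=0$ reads
$$\int_{|\zeta|<r}g(\zeta)\Psi\big(h(z+\zeta)-h(z)\big)\,d\zeta=F(y)+O\big(b(y)^{2/3}+T(r)\big).$$
Because $\Psi$ is odd, the left side equals $\frac{m_0}2\operatorname{div}S$, where
$$S(z)=\frac1{m_0}\int_0^1\int_{|\zeta|<r}g(\zeta)\,\zeta\,\Psi\big(h(z+(1-s)\zeta)-h(z-s\zeta)\big)\,d\zeta\,ds .$$
Gaussian integration by parts gives
$$\frac1{m_0}\int g(\zeta)\,\zeta\,\Psi(p\cdot\zeta)\,d\zeta=\frac p{\sqrt{1+|p|^2}} .$$
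The argument of $\Psi$ in $S$ differs from $\nabla h(z)\cdot\zeta$ by at most $|\zeta|^2\int_{-1}^1|\nabla^2h(z+t\zeta)|\,dt$. By Minkowski's inequality and (3.10), on $Q_{5r}$,
$$\operatorname{div}\Big(\frac{\nabla h}{\sqrt{1+|\nabla h|^2}}+P\Big)=\frac{2F}{m_0}+\mathcal R,\qquad\|P\|_{L^2}+\|\mathcal R\|_{L^{3/2}}\le C\kappa. \tag{3.12}$$

We finish with a Campanato iteration. Fix $z\in Q_{2r}$. Let $p_s$ be the mean of $\nabla h$ on $Q_s(z)$, and let $e(s)$ be the root mean square of $\nabla h-p_s$ there. The map $p\mapsto p-p/\sqrt{1+|p|^2}$ is $C\theta^2$-Lipschitz on $\{|p|\le C\theta\}$. So for $1\le s\le r$, the harmonic function $h_0$ equal to $h$ on $\partial Q_s(z)$ satisfies, by (3.12) and Sobolev's inequality,
$$s^{-1}\|\nabla(h-h_0)\|_{L^2(Q_s(z))}\le C\big(\theta^2e(s)+\kappa s^{-1/3}+\varepsilon s\big).$$
Hence, for $0<\vartheta<\frac12$,
$$e(\vartheta s)\le C(\vartheta+\theta^2/\vartheta)\,e(s)+C\vartheta^{-1}(\kappa s^{-1/3}+\varepsilon s).$$
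Choose $\vartheta$ and then $\theta$ so that the coefficient of $e(s)$ is at most $\frac12$. Poincaré's inequality gives $e(r)\le C\kappa$. Summing over $s_k=\vartheta^kr\ge1$, we get $\sum_ke(s_k)\le C\kappa$.

At the last scale we use the bound on $\|\nabla^2h\|_{L^\infty}$, and conclude that $|\nabla h(z)-p_r|\le C\kappa$. By Poincaré's inequality again, $p_r$ is within $C\kappa$ of the mean of $\nabla h$ on $Q_{5r}$, which does not depend on $z$. ∎

We state the consequence in the original variables.

**Theorem 4.** *There are absolute constants $\varepsilon_0,r_0,C$ and a universal modulus of continuity $\varpi$ such that the following holds. Let $d\in\{2,3\}$, let $|\nabla^kf|\le\Lambda^{1+k}$ for $k=0,1,2$, and let $\varepsilon=\Lambda\sqrt{2\tau}\le\varepsilon_0$. Then every stable fixed point $E$ is bounded by a compact embedded $C^2$ hypersurface $\Sigma$, possibly empty, and*
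$$|\nu(x)-\nu(y)|\le\varpi\big(\Lambda\,d_\Sigma(x,y)\big),\qquad\int_{\mathcal D_{r_0/\Lambda}(x)}|A|^2\,d\sigma\le C\Lambda^{3-d}.$$
*Moreover, uniformly as $\varepsilon\to0$,*
$$\sqrt{\pi/\tau}\int_EG_\tau*1_{\Omega\setminus E}\,dx=(1+o(1))\operatorname{Per}(E). \tag{3.13}$$

*Proof.* We use the rescaled variables. The curvature bound follows from (3.6) and (3.10).

Choose $r_1$ large and then $c,\varepsilon_0$ small, so that $C\kappa\le\theta$ for $r_1\le r\le c/\varepsilon$. Since $|A|\le C\eta^{1/2}$, the hypothesis of Lemma 5 holds at $r=r_1$ if $\varepsilon_0$ is small. By repeated doubling it holds throughout this range.

To obtain $\varpi$, consider any sequence of solutions and pairs of points with $\varepsilon\,d_\Sigma(x,y)\to0$. We must show that $|\nu(x)-\nu(y)|\to0$. This is clear if $\eta(\varepsilon)^{1/2}d_\Sigma(x,y)\to0$. Along a subsequence where this product stays away from zero, we have $\varepsilon\to0$ and $d_\Sigma(x,y)\to\infty$. Then Lemma 5 applies with $r=d_\Sigma(x,y)$, and $\kappa\to0$.

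For (3.13), integrate over a period cell:
$$2\int_EG*1_{E^c}=\int G(z)\int|1_E(x+z)-1_E(x)|\,dx\,dz .$$
The inner integral is at most $\int|z\cdot\nu|\,d\sigma$. Fix $R$ and $\vartheta>0$. For small $\varepsilon$, Lemma 1 shows that a segment $[x,x+z]$ with $|z|\le R$, which meets $\Sigma$ at a point where $|z\cdot\nu|\ge\vartheta|z|$, meets $\Sigma$ only there. So for $|z|\le R$ the inner integral is at least $\int_{\{|z\cdot\nu|\ge\vartheta|z|\}}|z\cdot\nu|\,d\sigma$. Now let $R\to\infty$ and $\vartheta\to0$, and use $\int G(z)|z\cdot\nu|\,dz=2m_0$. ∎

### 3.5. Convergence analysis as $\tau\to0$

Let $H=\operatorname{div}\nu$. We call a closed immersed hypersurface $\Gamma$ with unit normal $\nu$ a *stable solution* if $H+f=0$ and
$$\int_\Gamma|\nabla\phi|^2-|A|^2\phi^2+\partial_\nu f\,\phi^2\ge0\qquad\text{for all }\phi\in C^1(\Gamma). \tag{3.14}$$

**Theorem 5.** *Let $d\in\{2,3\}$, $\tau_j\to0$ and $f_j\to f$ in $C^2$. Let $E_j$ be stable fixed points for $(\tau_j,f_j)$ with bounded energies. Then, along a subsequence, $E_j\to E$ in $L^1$, and there is a stable solution $\iota:\Gamma\to\Omega$, possibly disconnected or empty, with the following properties.*

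1. *The map $\iota+\psi_j\nu$ is a diffeomorphism from $\Gamma$ onto $\partial E_j$, for some $\psi_j\to0$ in $C^1(\Gamma)$.*
2. *The energies converge to $|\Gamma|+\int_Ef$.*
3. *Either $\iota$ is an embedding onto $\partial E$, or two sheets with opposite normals touch without crossing. If $f\ne0$ almost everywhere on $\Gamma$, then $|\Gamma|=\operatorname{Per}(E)$ in either case.*

*Proof.* As before, we reduce $d=2$ to $d=3$. By (3.13) the areas are bounded. By Theorem 4, $\partial E_j$ is covered by a bounded number of graphs over discs of fixed radius, with equicontinuous gradients. Along a subsequence these converge in $C^1$, and the limits glue to a closed immersed surface, as in [15].

In the original variables, (3.12) with $r=c/\varepsilon$ has right side $f_j+\mathcal R_j$, where
$$\|P_j\|_{L^2}\le C\tau_j^{1/2},\qquad\|\mathcal R_j\|_{L^{3/2}}\le C\tau_j^{1/6}.$$
So the limit graphs solve $H+f=0$ weakly, and they are $C^3$ by elliptic regularity. Projecting each sheet onto its limit gives 1. Then (3.13) gives 2.

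The surfaces $\partial E_j$ are embedded, so all sheets of $\Gamma$ through a point are tangent. Near that point $\partial E_j$ consists of ordered graphs with alternating normals. Where two adjacent limit graphs coincide, their second derivatives agree almost everywhere, so $f=-f$ almost everywhere on that set. This proves 3.

It remains to prove (3.14). We use the rescaled variables and put $r=\varepsilon^{-1/2}$. Now $o(1)$ refers to $\varepsilon\to0$. We claim that, uniformly on $\Sigma$,
$$|\nabla v(x)|\le e_x\cdot\int_{\mathcal D_r(x)}G(x-y)\nu(y)\,d\sigma+o(b(x)). \tag{3.15}$$

By Theorem 4, the sheet through $x$ is a graph $t=h(z)$ over $|z|<2r$ with slope $o(1)$. Let $E'$ be its subgraph, continued by $\Pi_x$ for $|z|\ge2r$. By the divergence theorem, $-\int_{E'}t\,d\gamma_x$ equals the first term on the right of (3.15), up to $O(T(r/2))=o(b(x))$. So we must bound $\int-t(1_E-1_{E'})\,d\gamma_x$ from above.

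The integrand can be positive only between the graph and the plane $t=0$. By Lemma 1, $E=E'$ within vertical distance $1$ of the graph. Thus only points with $|h(z)|\ge1$ contribute. If there are any, let $z_0$ be one nearest to the origin. Then $|z_0|\to\infty$, and $\frac12\le|h|\le1$ on the unit disc centred at $z_0-4z_0/|z_0|$. Over this disc, the region between graph and plane lies in $E\triangle\Pi_x$. So (3.2) gives
$$b(x)\ge ce^{-(|z_0|-3)^2/2}.$$
The positive contribution is at most $e^{-|z_0|^2/2}=o(b(x))$, which proves (3.15).

We have $|\nabla w|\le|\nabla v|+\nu\cdot\nabla F$ and $e_x\cdot\nu(y)=1-\frac12|\nu(y)-e_x|^2$. For periodic $\phi\ge0$, discard the pairs with $d_\Sigma>r$ in (2.2) and use (3.15). With $x$ ranging over a period cell,
$$\iint_{d_\Sigma\le r}G\,\phi(x)^2|\nu(y)-e_x|^2\le\iint_{d_\Sigma\le r}G\,|\phi(x)-\phi(y)|^2+\int\big(2\nu\cdot\nabla F+o(b)\big)\phi^2 .$$
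Taking $\phi=1$ in (2.2) and using (3.5) shows that the mean of $b$ on $\Sigma$ is $O(\tau)$.

Now transplant a nonnegative $\phi\in C^1(\Gamma)$ to $\partial E_j$, divide by $2m_0\tau$, and return to the original area measure. The right side converges to $\int_\Gamma|\nabla\phi|^2+\partial_\nu f\,\phi^2$. On the left, $e_x=\nu(x)+O(\tau)$. In each chart and for each fixed $\zeta$,
$$\frac{\nu_j(z+\sqrt{2\tau_j}\,\zeta)-\nu_j(z)}{\sqrt{2\tau_j}}\to\zeta\cdot\nabla\nu$$
in distributions. Weak lower semicontinuity and Fatou's lemma show that the lower limit of the left side is at least $\int_\Gamma|A|^2\phi^2$. General $\phi$ follow by approximating $|\phi|$. ∎

### 3.6. Correspondence of local minimizers

Let $f\in C^\infty(\Omega)$ and $\mathcal L=-\Delta_\Gamma-|A|^2+\partial_\nu f$. A solution is *strictly stable* if $\mathcal L$ is positive definite. In that case $\xi=\mathcal L^{-1}1>0$.

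**Lemma 6.** *For almost every $a\in\mathbb R$, all stable solutions for the datum $f+a$ are strictly stable, and no two of their sheets with opposite normals touch without crossing.*

*Proof.* Let $\Gamma$ be a connected stable solution for some value of $a$, with first eigenfunction $\phi_1>0$. On normal graphs $\psi$ over $\Gamma$, consider
$$(\psi,a)\mapsto\Big(H+f+a,\ \int\psi\phi_1\Big).$$
Its linearization is Fredholm of index zero. It is also injective: pairing $\mathcal L\dot\psi+\dot a=0$ with $\phi_1$ gives $\dot a=0$ when $\dot\psi\perp\phi_1$, and then $\dot\psi=0$. So the nearby solutions form a smooth curve $(\Gamma_s,a(s))$. Its normal velocity $V$ is not identically zero and satisfies $\mathcal LV=-a'(s)$. By separability, countably many such curves contain all connected stable solutions.

If $\Gamma_s$ is stable but not strictly stable, pairing with its first eigenfunction gives $a'(s)=0$. By Sard's theorem, the corresponding values of $a$ form a null set.

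Near a strictly stable solution, the curve can be parametrized by $a$, with normal velocity $-\xi<0$. Cover these branches by countably many families of graphs $h^a$ over closed discs with rational data. For two families over the same disc with opposite normals, $\min(h_2^a-h_1^a)$ is strictly monotone in $a$. It vanishes at most once, so touching excludes only countably many further values. ∎

**Theorem 6.** *Let $d\in\{2,3\}$ and $f\in C^\infty(\Omega)$. For almost every $a\in\mathbb R$, the following holds with $f+a$ in place of $f$. For every $M$, the energy $\mathcal E$ has finitely many local minimizers $E^1,\dots,E^k$ with energy at most $M$. If none of them has energy exactly $M$, then for all small $\tau$:*

1. *There are exactly $k$ stable fixed points $E^1_\tau,\dots,E^k_\tau$ with $\mathcal E^\tau\le M$.*
2. *They are precisely the local minimizers of $\mathcal E^\tau$ with energy at most $M$.*
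3. *Each $\partial E^i_\tau$ is a normal graph of height $O(\tau)$ over $\partial E^i$.*

*Proof.* Take $a$ as in Lemma 6 and absorb it into $f$. In Steps 1–4, $E$ is a set whose boundary $\Gamma$ is a smooth embedded strictly stable solution. If $\Gamma=\emptyset$, Steps 1 and 2 are trivial.

*Step 1: the error estimate.* Put $H_\tau[E']=\sqrt{\pi/\tau}\,(1-2G_\tau*1_{E'})$. This decreases when $E'$ grows, and $H_\tau+f=0$ on the boundary of a stable fixed point.

For a smooth set, write the boundary as a graph $h$ over a tangent plane and expand $\int g(\zeta)\Psi\big(h(\sqrt{2\tau}\zeta)/\sqrt{2\tau}\big)d\zeta$. Odd terms integrate to zero, so on the boundary
$$H_\tau=H+\tau H_1+O(\tau^{3/2}),$$
where $H_1$ is a polynomial in the derivatives of $h$ up to order four. Let $E_{\tau,s}$ be bounded by the normal graph of $-\tau\mathcal L^{-1}H_1+s\xi$ over $\Gamma$. On its boundary,
$$H_\tau+f=s+O(s^2+\tau|s|+\tau^{3/2}). \tag{3.16}$$

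Let $E_\tau$ be stable fixed points converging to $E$ as in Theorem 5. The least $s$ with $E_\tau\subset E_{\tau,s}$ tends to zero. At a contact point the left side of (3.16) is nonpositive, so $s\le C\tau^{3/2}$. The same argument applies from inside. Hence $\partial E_\tau$ is within $C\tau^{3/2}$ of $\partial E_{\tau,0}$, and so within $C\tau$ of $\Gamma$.

*Step 2: uniqueness.* In the rescaled variables, Step 1 places $\partial E_\tau$ within $O(\tau(1+|z|^3))$ of the osculating paraboloids of $\partial E_{\tau,0}$. Insert this in the integrals for $\nabla v$ and $\nabla_z^2v$, as in Lemma 1. It follows that, in the original variables, the two second fundamental forms differ by $O(\tau^{1/2})$. Thus $\partial E_\tau\to\Gamma$ in $C^2$.

Let $\Phi_s$ be the flow of a smooth field $X$ with $X=\xi\nu$ on $\Gamma$. For $x\in\partial E'$,
$$\frac d{ds}\Big|_{s=0}H_\tau[\Phi_sE'](\Phi_sx)=-2\sqrt{\frac\pi\tau}\int_{\partial E'}G_\tau(x-y)\big(X(y)-X(x)\big)\cdot\nu(y).$$
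Write $X=(X',X_d)$ in tangent graph coordinates. As $\tau\to0$ and $\partial E'\to\Gamma$ in $C^2$, Taylor expansion shows that this equals
$$-\Delta_zX_d-\partial_dX_d\,\Delta h+2\nabla_zX':\nabla^2h+o(1).$$
The main term is the derivative of $H$ along the flow. After adding $X\cdot\nabla f$ we obtain $\mathcal L\xi+o(1)=1+o(1)$.

So $H_\tau+f>0$ on $\partial\Phi_s(E_\tau)$ for $0<s\le s_0$, with $s_0$ independent of small $\tau$. Let $E'_\tau$ be another family as in Step 1. The least $s\ge0$ with $E'_\tau\subset\Phi_s(E_\tau)$ must be zero, since a contact point would otherwise give a contradiction. By symmetry, $E_\tau'=E_\tau$.

*Step 3: $E$ is a strict local minimizer.* We use a penalization argument as in [1]. The boundaries of the sets $E_{0,s}$ foliate a neighbourhood $O$ of $\Gamma$. Extend their unit normal to a smooth field $n$ with $|n|\le1$. Then
$$\mathcal E(E')-\mathcal E(E)\ge\int(1_{E'}-1_E)(\operatorname{div}n+f).$$
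The right side is at least $-C_0|E'\triangle E|$ for some $C_0>0$. By (3.16) with $\tau=0$, it is positive if $E'\triangle E$ is a nonnull subset of $O$.

Suppose $\mathcal E(E_j)\le\mathcal E(E)$ and $0<m_j=|E_j\triangle E|\to0$. Let $E'_j$ minimize
$$\mathcal E(E')+2C_0\big||E'\triangle E|-m_j\big| .$$
The minimum is at most $\mathcal E(E)$, so $|E'_j\triangle E|\le2m_j$. The sets $E_j'$ are almost minimizers of perimeter with uniform constants. Their density estimates [19] give $E_j'\triangle E\subset O$ for large $j$. The minimum is then strictly larger than $\mathcal E(E)$, a contradiction.

*Step 4: existence.* Following [14], minimize the weakly continuous functional $\mathcal E^\tau$ over all $0\le u\le1$ in a small closed $L^1$ ball about $1_E$. By the $\Gamma$-convergence and compactness theorem of [12] and Step 3, the minimizers converge to $1_E$, and their energies converge to $\mathcal E(E)$. They are therefore local minimizers. By strict concavity they are characteristic functions, and by Proposition 1 they are stable fixed points. Theorem 5 and Lemma 6 show that their boundaries converge to $\Gamma$ as normal graphs.

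*Step 5: counting.* A local minimizer of $\mathcal E$ has smooth boundary [19] and is stable. By Lemma 6 it is strictly stable, so Steps 1–4 apply to it.

Conversely, take stable fixed points with $\tau\to0$ and bounded energies. By Theorem 5 and Lemma 6, they subconverge, together with their energies, to a set with embedded strictly stable boundary. By Step 3 this set is a local minimizer of $\mathcal E$. By Step 2 the subsequence eventually coincides with the family from Step 4.

It remains to prove finiteness. Suppose there were infinitely many distinct $E^j$ with energy at most $M$. Choose $\tau_j\to0$ so that $E^j_{\tau_j}$ is within $1/j$ of $E^j$ in $L^1$, in energy, and in Hausdorff distance of the boundaries. A subsequence converges to some $E$ as above. Then $E^j\triangle E$ lies in arbitrarily thin neighbourhoods of $\partial E$. The comparison of Step 1 with $\tau=0$ gives $E^j=E$ for large $j$, a contradiction. ∎

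### 3.7. Summary of the convergence results

For two phases and $d\le3$, stronger hypotheses give successively stronger conclusions.

1. A $C^2$ bound on $f$ gives uniformly $C^1$ interfaces for small $\tau$, and the heat content is asymptotic to the true perimeter.
2. Bounded energies and convergent data give subsequential $C^1$ convergence to a stable solution.
3. A fixed smooth datum, shifted by almost any constant, gives a bijection of local minimizers below each noncritical energy level, with error $O(\tau)$.

## 4. Applications

### 4.1. Application to the Chan–Vese model

For an image $I\in C^2(\Omega;[0,1])$, $\theta\in[0,1]^2$ and $\lambda>0$, the two-phase energy in [26] is
$$2\lambda\sqrt{\frac\pi\tau}\int_EG_\tau*1_{\Omega\setminus E}+\int_E|\theta_1-I|^2+\int_{\Omega\setminus E}|\theta_2-I|^2 .$$

**Corollary 7.** *Let $(E_\tau,\theta^\tau)$ be local minimizers of this energy. Theorem 4 applies to $E_\tau$, with $\Lambda$ depending only on $I$ and $\lambda$. If the energies stay bounded as $\tau\to0$, a subsequence converges as in Theorem 5 to a pair $(E,\theta)$ with*
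$$2\lambda H+|\theta_1-I|^2-|\theta_2-I|^2=0\quad\text{on }\Gamma .$$
*Each $\theta_i$ is the mean of $I$ over its phase, if that phase has positive measure.*

*Proof.* The set $E_\tau$ locally minimizes (1.2) with
$$f=\frac{|\theta^\tau_1-I|^2-|\theta^\tau_2-I|^2}{2\lambda},$$
and these functions lie in a compact subset of $C^2$. Optimality in $\theta$ gives $\theta_1^\tau|E_\tau|=\int_{E_\tau}I$, and likewise for $\theta_2^\tau$. Both identities pass to the limit. ∎

The energy bound is automatic for a descent method started from a fixed set of finite perimeter.

### 4.2. Application to the local intensity fitting model

In this model [17],
$$F_i(y)=\mu\int G_\varsigma(x-y)|\theta_i(x)-I(y)|^2dx,$$
with a fixed window $\varsigma$ and measurable $\theta_i:\Omega\to[0,1]$. For $I\in C^2$, these functions lie in a compact subset of $C^2$, however rough the $\theta_i$ are. So Theorems 4 and 5 apply to its local minimizers as well.

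### 4.3. Necessity of a stability condition

Let $f=0$ and $E=\{\sin2\pi x_1\,\sin2\pi x_2>0\}$. Then $2G_\tau*1_E-1=\varphi(x_1)\varphi(x_2)$, where $\varphi(s)$ has the sign of $\sin2\pi s$. This checkerboard is a fixed point for every $\tau$, and it has corners.

On a cell-centred grid with an even number of pixels per side, it is a fixed point without ties. By [26, Lemma 4] it is then a strict local minimizer of the relaxed discrete problem. So local minimality on each grid does not suffice for our conclusions without a lower bound on the radius, such as the one in Proposition 1.

## 5. Conclusion and discussions

For two phases in two and three dimensions with $C^2$ data, stability rules out every corner, neck and layer at the scale of the kernel once $\tau$ is small. For almost every shift of a fixed smooth datum, the heat content approximation neither creates nor loses local minimizers below a noncritical energy level.

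Several questions remain open. The proof discards interactions between sheets using the sign of the two-phase kernel, so it does not cover junctions of three or more phases. We have not treated volume constraints, rough images, or a simultaneous limit of the mesh size and $\tau$. The bijection of Theorem 6 is proved only for frozen state variables. Finally, the theorems describe stable outputs, and a particular run of the ICTM may still stop at an unstable fixed point, as the checkerboard shows.
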